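# Estimation of multimodal densities without knowing the number of modes

Claude

*Autonomous unpublished manuscript*

A density which is monotone on each of $k$ known intervals can be estimated by putting together $k$ Grenander estimators. For a unimodal density, Birgé (1997) showed that this estimator can be reproduced within $O(n^{-1/2})$ in $\mathbb L^1$ without knowing the mode. We remove the assumption of unimodality. We build a single estimator, which knows neither the intervals nor their number, and whose expected $\mathbb L^1$-distance to the piecewise Grenander estimator is at most $C\varepsilon_k(f)$. Here $\varepsilon_k(f)$ is an explicit functional of the density $f$, not larger than $1.22\sqrt{k/n}$ for $k\le n$, and often much smaller. Up to numerical constants, this distance is minimax over the densities with at most $3k$ monotone pieces lying within $\varepsilon_k(f)$ of $f$, provided that $\varepsilon_k(f)$ exceeds a fixed multiple of $(k/n)\log(en/k)$. For a given piecewise monotone density, this condition holds for all large $n$. The estimator is computed in $O(n\log^2n)$ operations and is consistent for every density. The numerical constants are very large and have not been optimized.

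*AMS subject classifications.* Primary 62G07; secondary 62G05, 62C20.

*Key words and phrases.* Piecewise monotone densities, Grenander estimator, adaptation, local minimax bounds.

## 1. Introduction.

The slope of the least concave majorant of the empirical c.d.f. $F_n$, introduced by Grenander (1956), estimates a decreasing density without any smoothing parameter. Its $\mathbb L^1$-risk, typically of order $n^{-1/3}$, has been studied asymptotically by Groeneboom (1985) and for fixed $n$ by Birgé (1989). The construction extends to a density with several modes if one is told where it rises and where it falls: one takes convex minorants on the former intervals and concave majorants on the latter. We call the result the *oracle* and ask how closely it can be reproduced from the data alone.

Theorem 1 of Birgé (1997) deals with a density which is known to be unimodal. If $F$ is the true c.d.f. and $\tilde f_n$ is the oracle, with c.d.f. $\tilde F_n$, his estimator $f_n^*$ satisfies

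$$\tfrac12\|f_n^*-\tilde f_n\|_1\le\eta+\|\tilde F_n-F_n\|_\infty\le\eta+2\|F-F_n\|_\infty, \tag{1.1}$$

where $\eta>0$ is an arbitrary computational tolerance. Its risk is therefore that of the oracle, with no multiplicative loss, plus $O(n^{-1/2})$. Reboul (2005) carried the method over to unimodal and U-shaped functions in other models.

For several modes, the results that we know are of another kind. Baraud and Birgé (2016) bound the Hellinger risk of $\rho$-estimators of piecewise monotone densities, with logarithmic factors. For the $\mathbb L^1$-loss and a given number of pieces, Baraud, Halconruy and Maillard (2022) obtain bounds of the form $3\times(\text{approximation error})+C\sqrt{D/n}$, where $D$ measures the complexity of the approximating density. Bounds of this form also hold for the piecewise polynomial estimators of Chan, Diakonikolas, Servedio and Sun (2014). They give the right rates, but they do not match the risk of the oracle with constant one. Davies and Kovac (2004) select the number of modes by the taut string method and prove asymptotic results for smooth densities. Arias-Castro and Jiang (2022) give an algorithm for multimodal fits, with a numerical study. We have found no analogue of (1.1) for several modes, even when their number is known, and no lower bound showing what the best right-hand side is at a given density.

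Our results are as follows.

1. One estimator is within $C\sqrt{k/n}$ of the oracle, in expectation, for every density with $k$ monotone pieces and every $k$. No condition is put on the smoothness, the tails or the separation of the modes (Theorem 1).
2. The same estimator satisfies a finer bound $C\varepsilon_k(f)$. For $k=2$ this recovers both inequalities of (1.1) in expectation, up to constants and a term $(\log n)/n$, although the estimator is not told that $f$ is unimodal (Corollary 1).
3. If $\varepsilon_k(f)\ge 2048\,(k/n)\log(en/k)$ and $k\le n$, no estimator does better, up to constants, on the densities with at most $3k$ pieces within distance $\varepsilon_k(f)$ of $f$ (Theorem 2).
4. If an upper bound on $k$ is available, a variant with no constant to choose satisfies a deterministic inequality like the first one in (1.1) (Proposition 2).

Some limits should be stated. The constants in Theorem 1 are far too large for practical use, and (1.1) has much better ones when unimodality is known. Our estimator may have more modes than $f$. Our lower bound concerns the distance to the oracle, which is the quantity in (1.1), and not the difference between the two risks.

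Several of our tools are borrowed. Lemma 1 extends the argument of Lemma 1 of Birgé (1997). Norms based on unions of intervals are used by Devroye and Lugosi (2001), Davies and Kovac (2004) and Chan et al. (2014). Counting the modes needed to stay within a given Kolmogorov distance of the data is an idea found in Hartigan and Hartigan (1985), Davies and Kovac (2004) and Bauer, Munk, Sieling and Wardetzky (2017). Daskalakis, Diakonikolas and Servedio (2014) cut the line sequentially into nearly monotone pieces. Reading the noise level from the complexity of successive fits is in the spirit of Birgé and Massart (2007).

## 2. Construction of the estimator and bounds on its performance.

We observe $n\ge2$ i.i.d. variables with an arbitrary density $f$ on the line. The letters $C$ and $c$ denote positive numerical constants which may change from line to line.

**Definition 1.** A *pattern* $\tau$ is a finite nonempty set of *break points*, cutting the line into $|\tau|\ge2$ open *cells*, together with a label "up" or "down" for each cell. The first cell is up and the last is down. Adjacent cells may have the same label. A function *follows* $\tau$ if it is nondecreasing on each up cell and nonincreasing on each down cell. We write $d(f,\tau)$ for the $\mathbb L^1$-distance from $f$ to the integrable functions which follow $\tau$.

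A density with $j$ modes follows a pattern with $2j$ cells. We only consider patterns whose break points differ from the observations, which is almost surely the case for a fixed pattern.

**Definition 2.** The *regularization* $\tilde F_n^\tau$ is the greatest convex minorant of $F_n$ on the closure of each up cell and its least concave majorant on the closure of each down cell. It is a continuous piecewise affine c.d.f., and $\tilde f_n^\tau$ is its density.

When $f$ follows $\tau$, the oracle is $\tilde f^\tau_n$. It is convenient to count observations rather than probabilities. For an interval $I$, let $\nu(I)$ be the number of observations in $I$ and set

$$\mu(I)=n\int_If,\qquad Z(I)=\nu(I)-\mu(I),\qquad b(I)=\inf_{a\ge0}\int_I|nf-a|.$$

Then $b(I)\le\mu(I)$, with equality if $I$ is unbounded, and $b(I)\ge\sum_jb(I_j)$ for disjoint subintervals $I_j$ of $I$. Also, $b$ and $\mu$ are continuous functions of a finite right end point.

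**Definition 3.** A finite family of disjoint intervals of positive mass is *$\lambda$-flat* if $b(I)\le\lambda$ for each of its members. Let

$$S(\lambda)=\sup\sum_I\exp\Big(-\frac{\lambda^2}{\mu(I)}\Big),$$

the supremum being over all $\lambda$-flat families. Let $\ell_k$ be the smallest $\lambda\in\{1,2,4,8,\dots\}$ such that $S(\lambda)\le k$, and put $\varepsilon_k(f)=k\ell_k/n$.

One may think of $S(\lambda)$ as the number of false bumps of $\lambda$ observations that noise can create where $f$ is nearly constant.

We turn to the estimator. Let $z_0=-\infty$, $z_n=+\infty$, and let $z_1<\dots<z_{n-1}$ be the midpoints between consecutive observations. For $\lambda\ge1$, call $(z_i,z_l)$ *admissible* if, for one of the two labels, the corresponding envelope of $F_n$ on the closure of this interval stays within $\lambda/n$ of $F_n$. Only the label up is allowed if $i=0$ and only the label down if $l=n$. Thus $\mathbb R$ is never admissible, while $(z_i,z_{i+1})$ always is.

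Starting from $z_0$, take the longest admissible interval, give it a label for which it is admissible (up if both work), and start again from its right end. This produces a pattern $\sigma(\lambda)$ with $N(\lambda)\le n$ cells.

**Definition 4.** Let $q=2^{36}$ and, for $j\ge1$, let $\lambda_j=q^j$ and $K_j=N(\lambda_j)+ne^{-\lambda_j}$. Let $\hat\jmath$ be the first $j$ such that

$$K_{j+1}>K_j/(2q).$$

Our estimator is $\hat f_n=\tilde f_n^{\sigma(\lambda_{\hat\jmath})}$.

The index $\hat\jmath$ exists because $K_j\ge2$. The idea is that the number of cells due to noise decreases at least like $\lambda^{-2}$. We increase the tolerance as long as the number of cells falls quickly, and stop when it no longer does.

**Theorem 1.** *For every density $f$ and every $k\ge2$ there is a random variable $\zeta_k\ge0$ with $\mathbb E[\zeta_k]\le\varepsilon_k(f)$ such that, almost surely, for all patterns $\tau$ with at most $k$ cells,*

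$$\|\hat f_n-\tilde f_n^\tau\|_1\le C\,[\,\zeta_k+d(f,\tau)\,]. \tag{2.1}$$

**Corollary 1.** *Let $f$ follow a pattern $\tau$ with $k\le n$ cells. Then*

$$\Big|\mathbb E\|\hat f_n-f\|_1-\mathbb E\|\tilde f_n^\tau-f\|_1\Big|\le\mathbb E\|\hat f_n-\tilde f_n^\tau\|_1\le C\varepsilon_k(f),$$

*and*

$$\varepsilon_k(f)\le\min\Big\{1.22\sqrt{\frac kn}\,;\ Ck\Big[\mathbb E\|\tilde F_n^\tau-F_n\|_\infty+\frac{\log(en/k)}n\Big]\Big\}. \tag{2.2}$$

In particular, the two risks are equivalent whenever $\sqrt{k/n}$ is negligible with respect to the risk of the oracle, even if $k$ grows with $n$.

The proofs rest on five lemmas, of which the first three are deterministic. For a pattern $\tau$, define

$$\rho_\tau(I)=n\int_I\tilde f_n^\tau-\nu(I),\qquad\Delta(\tau)=n\|\tilde F_n^\tau-F_n\|_\infty .$$

For a signed measure $\rho$, let $\|\rho\|_{(m)}$ be the supremum of $\sum_J|\rho(J)|$ over families of at most $m$ disjoint intervals. Then $\|\rho_\tau\|_{(m)}\le2m\Delta(\tau)$, and $\Delta(\sigma(\lambda))\le\lambda$.

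**Lemma 1.** *For any two patterns $\sigma$ and $\tau$, with $m=2(|\sigma|+|\tau|)$,*

$$n\|\tilde f_n^\sigma-\tilde f_n^\tau\|_1\le\|\rho_\sigma\|_{(m)}+\|\rho_\tau\|_{(m)}.$$

**Proof.** Let $D=\tilde F_n^\sigma-\tilde F_n^\tau$. The break points of the two patterns cut the line into fewer than $m/2$ intervals. On an interval where the labels differ, $D$ is concave or convex.

Suppose that both labels are down. If $D(x)>0$, then $\tilde F_n^\sigma(x)>F_n(x)$, so that $\tilde F_n^\sigma$ is affine near $x$ and $D$ is convex near $x$. Hence the positive part $D_+$ is convex on the interval, and so is $D_-$ by symmetry. If $D$ keeps a constant sign, it is convex or concave. If it takes both signs, the convexity of $D_+$ and $D_-$ forces it to be monotone. The case of two up labels follows by reflection.

Thus the line splits into at most $m$ intervals on which $D$ is monotone, and $n\|\tilde f_n^\sigma-\tilde f_n^\tau\|_1=\|\rho_\sigma-\rho_\tau\|_{(m)}$. $\square$

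The noise enters through

$$T(\lambda)=\sup\sum_J\big(|Z(J)|-b(J)-\lambda\big)_+,$$

where the supremum is over all finite families of disjoint intervals. Without the term $b(J)$, this would be the truncated variation of $Z$ [see Bednorz and Łochowski (2015)].

**Lemma 2.** *Let $\tau$ be a pattern and $\delta=n\,d(f,\tau)$. For $m\ge1$ and $\lambda\ge1$,*

$$\|\rho_\tau\|_{(m)}\le16m\lambda+2T(\lambda)+4\delta, \tag{2.3}$$

$$N(2\lambda)\le2|\tau|-1+2[T(\lambda)+2\delta]/\lambda. \tag{2.4}$$

**Proof.** It is enough to argue with $\delta=n\|f-g\|_1$, where $g$ follows $\tau$. Put

$$e(J)=|Z(J)|-b(J)+2n\int_J|f-g|.$$

For any disjoint intervals we have

$$\sum_J(e(J)-\lambda)_+\le T(\lambda)+2\delta. \tag{2.5}$$

Consider the concave majorant of $F_n$ on an interval where $g$ is nonincreasing. Convex minorants are treated by reflection. Let $\rho$ be $n$ times the measure defined by this majorant, minus $\nu$. The knots of the majorant cut the interval into *bins* $B$, open on the left, on which it has a constant slope $a/n$. We have $\rho(B)=0$, while $\rho\ge0$ on initial segments of $B$ and $\rho\le0$ on final segments.

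Split $B$ into the initial segment $B^+=B\cap\{ng\ge a\}$ and the final segment $B^-=B\setminus B^+$. On $B^+$ we have $nf-a\ge|nf-a|-2n|f-g|$. Since $\rho(J)=-Z(J)-\int_J(nf-a)$, this gives the first of the following inequalities, and the second is symmetric:

$$\rho(J)\le e(J)\ \text{ for }J\subset B^+,\qquad-\rho(J)\le e(J)\ \text{ for }J\subset B^-. \tag{2.6}$$

To prove (2.3), take $m$ disjoint intervals. Remove the full bins that they contain and cut what remains into at most $4m$ pieces, each inside some $B^+$ or $B^-$. If $p$ pieces lie in $B^+$, add the gaps which precede them. We obtain at most $2p$ intervals $J$ partitioning an initial segment of $B$. Then $\sum\rho_\tau(J)\ge0$, whence

$$\sum|\rho_\tau(J)|\le2\sum\rho_\tau(J)_+\le2\sum e(J)_+ .$$

The same argument works in $B^-$ with final segments. At most $8m$ disjoint intervals are used in all, and (2.3) follows from (2.5).

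To prove (2.4), extend each cell of $\sigma(2\lambda)$ except the last to the next point $z_i$. These *extended cells* are not admissible. Those of odd rank are disjoint, and so are those of even rank. In each of these two classes, at most $|\tau|-1$ contain a break point of $\tau$.

Any other extended cell lies in a cell of $\tau$, say a down cell. The concave majorant of $F_n$ on the extended cell then exceeds $F_n$ by more than $2\lambda/n$ at some point. This point splits a bin $B$ into an initial segment with $\rho>2\lambda$ and a final segment with $\rho<-2\lambda$. Either the former lies in $B^+$ or the latter lies in $B^-$. By (2.6), the extended cell contains an interval $J$ with $e(J)>2\lambda$. By (2.5), each class has at most $[T(\lambda)+2\delta]/\lambda$ such cells. $\square$

**Lemma 3.** *Let $\lambda>0$ and let $r\ge1$ be an integer.*

(a) $S(\lambda/r)\ge(r^2-r+1)S(\lambda)\ge r^2S(\lambda)/2$.

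(b) *Every $\lambda$-flat family satisfies* $\sum_I\exp[-\lambda^2/(r\mu(I))]\le S(\lambda/r)$.

(c) $ne^{-2\lambda}-1\le S(\lambda)\le n/(e\lambda^2)$.

(d) *If $\lambda\ge1$, there is a $\lambda$-flat family of bounded intervals, all with $\mu(I)\ge r\lambda$, such that*

$$\sum_I\exp[-r\lambda^2/\mu(I)]\ge S(r\lambda)-ne^{-\lambda}-1.$$

**Proof.** For (a), cut each member of a $\lambda$-flat family into $r^2$ intervals of equal mass. At most $r-1$ of them have $b>\lambda/r$. Each of the others contributes to $S(\lambda/r)$ what the original interval contributed to $S(\lambda)$.

For (b), cut each interval into $r$ parts of equal mass and keep one with $b\le\lambda/r$.

For (c), the lower bound comes from $\lfloor n/\lambda\rfloor$ intervals with $\mu(I)=\lambda$, and the upper bound from $e^{-x}\le1/(ex)$.

For (d), take an $r\lambda$-flat family within $1$ of the supremum and pass to subintervals as in (b). Then discard those with $\mu(I)\le r\lambda$. Since $w\mapsto w^{-1}e^{-\theta/w}$ increases on $(0,\theta]$, each discarded term is at most $\mu(I)e^{-\lambda}$, and their sum is at most $ne^{-\lambda}$. The remaining intervals have $b<\mu$ and are therefore bounded. $\square$

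The next two lemmas use the *Poisson model*, in which $\nu$ is a Poisson process with intensity $nf$. Fix a median of $f$ and consider one of the two half-lines that it determines. Then:

**(P)** *The expectation of a nonnegative function of the observations falling in this half-line is at most twice its expectation in the Poisson model.*

Indeed, write $\pi_w$ for the Poisson distribution with mean $w$. When $i$ points fall in the half-line, the likelihood ratio is $\pi_{n/2}(n-i)/\pi_n(n)$. This is at most $\sqrt e$, since $\max_i\pi_w(i)\le(2ew)^{-1/2}$ [Barbour, Holst and Janson (1992), Appendix A.2] and $\pi_n(n)\ge1/(e\sqrt n)$ by Stirling's bound.

We shall also use the fact that a median of a Poisson or binomial distribution lies at distance less than $1$ from its mean [Choi (1994), Kaas and Buhrman (1980)].

**Lemma 4.** *For $\lambda\ge16$ there is a random variable $\xi\ge0$ with $\mathbb E[\xi]\le7$ such that*

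$$T(\lambda)\le\lambda\,[\,7S(\lambda/32)+\xi\,].$$

**Proof.** Let $h=\lambda/4$ and $s=S(\lambda/32)$. Cut each half-line into intervals from left to right, completing an interval $I$ as soon as $b(I)=2h$ or $\mu(I)=h^2/2$. One incomplete interval may remain in each half-line. The completed intervals form a $2h$-flat family with $\mu(I)\ge2h$. By Lemma 3(b) with $r=16$,

$$\sum_{I\text{ completed}}\exp[-h^2/(4\mu(I))]\le s. \tag{2.7}$$

Call $I$ exceptional if it is incomplete or if $b(I)<2h$. A completed exceptional interval contributes $e^{-1/2}>1/2$ to (2.7). The number $H$ of exceptional intervals is therefore at most $2s+2$.

An interval $J$ contains all but at most two of the intervals $I$ that it meets. Each nonexceptional $I\subset J$ contributes $2h$ to $b(J)$. Consequently

$$|Z(J)|-b(J)-4h\le\sum_I(|Z(J\cap I)|-2h)_++2h\,\#\{I\subset J:\ I\text{ exceptional}\}.$$

On $I$, follow the process $x\mapsto Z(I\cap(-\infty,x])$ and record the successive times at which it has moved by at least $h$ since the previous recorded time, or since the start. Let $M_I$ be their number. The process is the sum of a step function with $M_I$ jumps of size at most $h+1\le2h$ and a remainder bounded by $h$. Hence $\sum_J(|Z(J\cap I)|-2h)_+\le2hM_I$ for disjoint intervals $J$, and

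$$T(\lambda)/\lambda\le\tfrac12\Big(H+\sum_IM_I\Big). \tag{2.8}$$

In the Poisson model the $M_I$ are independent. By the strong Markov property, $\mathbb P[M_I\ge j]\le p_I^j$, where $p_I=\mathbb P[M_I\ge1]$. Kolmogorov's inequality gives $p_I\le\mu(I)/h^2\le1/2$, so that $\mathbb E[M_I]\le2p_I$ and $\mathbb E[M_I^2]\le6p_I$. For completed intervals, Bernstein's maximal inequality gives

$$p_I\le2\exp\Big[-\frac{h^2}{2\mu(I)+2h/3}\Big]\le2\exp\Big[-\frac{h^2}{4\mu(I)}\Big].$$

Let $Y$ be the sum of the $M_I$ over one half-line and let $u=2s+1$. By (2.7), $\mathbb E[Y]\le2u$ and $\operatorname{Var}(Y)\le6u$. Since $(y-u)_+\le y^2/(4u)$, we get $\mathbb E(Y-3u)_+\le3/2$ in the Poisson model. By (P), this expectation is at most $3$ in the true model.

With $Y_1,Y_2$ the two sums, (2.8) gives the lemma with $\xi=4+\frac12[(Y_1-3u)_++(Y_2-3u)_+]$. $\square$

**Lemma 5.** *For $\lambda\ge2$ there is a random variable $\xi'\ge0$ with $\mathbb E[\xi']\le1$ such that every pattern $\sigma$ with $\Delta(\sigma)\le\lambda$ satisfies*

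$$S(64\lambda)/64\le|\sigma|+ne^{-\lambda}+\xi'.$$

**Proof.** Take the family of Lemma 3(d) with $r=64$. Remove the interval which contains the median in its interior, if there is one, and keep the half-line which carries the larger part of the sum.

Cut each remaining $I$ into three consecutive parts $I_1,I_2,I_3$ of equal length, and let

$$A_I=\{\nu(I_2)>\max(\nu(I_1),\nu(I_3))+2\lambda\}.$$

On $A_I$, any concave majorant of $nF_n$ on $I$ exceeds it by more than $\lambda$ at the left end of $I_2$. Any convex minorant is below it by more than $\lambda$ at the right end of $I_2$. So $\sigma$ has a break point inside $I$, and $|\sigma|\ge W+1$, where $W=\sum_I\mathbf 1_{A_I}$.

We bound $\mathbb P[A_I]$ from below in the Poisson model. For $w,t>0$ and $B=(w+t,\infty)$, the median bound and the Cauchy–Schwarz inequality give

$$1/4\le\pi_{w+t+1}(B)^2\le\pi_w(B)\exp[(t+1)^2/w].$$

Since $b(I)\le\lambda$, the three means $\mu(I_i)$ differ by at most $\lambda$, and $\mu(I_2)\ge\mu(I)/4$. The event $A_I$ therefore occurs if $\nu(I_2)>\mu(I_2)+3\lambda+1$ and $\nu(I_i)<\mu(I_i)+1$ for $i=1,3$. As $3\lambda+2\le4\lambda$,

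$$\mathbb P[A_I]\ge\tfrac1{16}\exp[-64\lambda^2/\mu(I)].$$

The Poisson mean $u$ of $W$ is thus at least $[S(64\lambda)-ne^{-\lambda}-2]/32$, and its variance is at most $u$. Let $\xi'=(u/2-W)_+$. If $u>0$, then $\xi'\le(u-W)^2/(2u)$, so that $\mathbb E[\xi']\le1$ in the true model by (P). Finally $|\sigma|\ge u/2-\xi'+1$, which gives the result. $\square$

**Proof of Theorem 1.** Write $\sigma_j=\sigma(\lambda_j)$, $s_j=S(\lambda_j/64)$ and $\delta=n\,d(f,\tau)$. Let $\xi_j$ be given by Lemma 4 at $\lambda_j/2$, and $\xi_j'$ by Lemma 5 at $\lambda_j$. These variables do not depend on $\tau$. Put

$$A_j=\lambda_j(s_j+k+\xi_j)+\delta.$$

Lemma 3(c) gives $ne^{-\lambda_j}\le s_j+1$. By (2.4) and Lemma 4,

$$K_j\le15s_j+2k+2\xi_j+8\delta/\lambda_j,\qquad\text{hence}\qquad\lambda_jK_j\le15A_j. \tag{2.9}$$

By Lemma 1, (2.3) at $\lambda_j/2$ and Lemma 4, every pattern $\sigma$ with $\Delta(\sigma)\le\lambda_j$ satisfies

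$$n\|\tilde f_n^\sigma-\tilde f_n^\tau\|_1\le20|\sigma|\lambda_j+20A_j. \tag{2.10}$$

Let $j^*$ be the first $j\ge1$ with $\lambda_j\ge64\ell_k$. Then $\lambda_{j^*}\le64q\ell_k$, and $s_{j^*}\le k$ by Lemma 3(a).

*First case: $\hat\jmath\ge j^*$.* For $j^*\le j<\hat\jmath$ the rule has not stopped, so that $\lambda_{j+1}K_{j+1}\le\lambda_jK_j/2$. Lemma 1, in which $m\le4K_j$, gives

$$n\|\tilde f_n^{\sigma_{j+1}}-\tilde f_n^{\sigma_j}\|_1\le16q\lambda_jK_j.$$

These distances add up to at most $32q\lambda_{j^*}K_{j^*}$. By (2.9) and (2.10) at $j^*$,

$$n\|\hat f_n-\tilde f_n^\tau\|_1\le CA_{j^*}\le C[\lambda_{j^*}(k+\xi_{j^*})+\delta].$$

*Second case: $\hat\jmath=j<j^*$.* Now $K_j<2qK_{j+1}$. Apply (2.10) to $\sigma_j$ at the index $j+1$. Together with (2.9), it gives $n\|\hat f_n-\tilde f_n^\tau\|_1\le CA_{j+1}$, and it remains to bound $s_{j+1}$.

The ratio of $\lambda_{j+1}/64$ to $64\lambda_j$ is $2^{24}$. By Lemma 3(a), $S(64\lambda_j)/64\ge2^{41}s_{j+1}=32qs_{j+1}$. Lemma 5 and (2.9) then give

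$$32qs_{j+1}\le2qK_{j+1}+\xi_j'\le30qs_{j+1}+2q\,[2k+2\xi_{j+1}+8\delta/\lambda_{j+1}]+\xi_j'.$$

It follows that $s_{j+1}\le2k+2\xi_{j+1}+8\delta/\lambda_{j+1}+\xi_j'$, and

$$n\|\hat f_n-\tilde f_n^\tau\|_1\le C[\lambda_{j+1}(k+\xi_{j+1}+\xi_j')+\delta].$$

In both cases the distance is at most $C(\delta+R)/n$, where

$$R=k\lambda_{j^*}+\sum_{j\le j^*}\lambda_j(\xi_j+\xi_j').$$

Since the $\lambda_j$ grow geometrically, $\mathbb E[R]\le(k+16)\lambda_{j^*}\le576\,q\,k\ell_k$. We take $\zeta_k=R/(576qn)$. $\square$

**Proof of Corollary 1.** Only (2.2) needs a proof. By Lemma 3(c), $\ell_k\le\max\{1,2\sqrt{n/(ek)}\}$, which gives the first bound.

For the second, let $\lambda=2^{-12}\ell_k$. We may assume that $\lambda\ge2\log(en/k)$, so that $\lambda\ge2$ and $ne^{-\lambda}\le k$. By Lemma 3(a), $S(64\lambda)\ge512\,S(\ell_k/2)>512k$. If $\Delta(\tau)\le\lambda$, Lemma 5 forces $\xi'>6k$, an event of probability less than $1/2$. Hence $\mathbb E[\Delta(\tau)]\ge\lambda/2$. $\square$

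## 3. Optimality and size of the bound.

Let $\mathscr V_k(f)$ be the set of pairs $(g,\sigma)$ such that $g$ is a density following $\sigma$, $|\sigma|\le3k$ and $\|g-f\|_1\le\varepsilon_k(f)$.

**Theorem 2.** *Let $f$ follow a pattern with at most $k$ cells, where $k\le n$, and assume that*

$$\varepsilon_k(f)\ge2048\,(k/n)\log(en/k). \tag{3.1}$$

*Then, the infimum being over all estimators $\bar f_n$,*

$$2^{-18}\varepsilon_k(f)\le\inf_{\bar f_n}\sup_{\mathscr V_k(f)}\mathbb E_g\|\bar f_n-\tilde f_n^\sigma\|_1\le\sup_{\mathscr V_k(f)}\mathbb E_g\|\hat f_n-\tilde f_n^\sigma\|_1\le C\varepsilon_k(f).$$

*The last inequality does not require* (3.1).

**Proof.** *Upper bound.* By Theorem 1, it suffices to show that $\varepsilon_{3k}(g)\le12\,\varepsilon_k(f)$. Let $\lambda=\ell_k(f)$ and consider a family which is $4\lambda$-flat for $g$. We indicate the density by a subscript and split the sum $\sum\exp[-16\lambda^2/\mu_g(I)]$ into three parts.

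At most $k$ intervals have $n\int_I|f-g|>\lambda$, and they contribute at most $k$. The others are $8\lambda$-flat for $f$. Among them, those with $\mu_f(I)\ge\lambda$ have $\mu_g(I)\le2\mu_f(I)$. They contribute at most $S_f(\lambda)\le k$, by Lemma 3(b) with $r=8$. The remaining ones have $\mu_g(I)\le2\lambda$. As in the proof of Lemma 3(d), they contribute at most $ne^{-8\lambda}/(2\lambda)$, which is at most $k$ by Lemma 3(c). Thus $S_g(4\lambda)\le3k$, as required.

*Lower bound.* We use Assouad's method with a sparse prior. Let $\tau$ be the pattern of $f$ and let $\lambda=\ell_k/1024$. By (3.1), $\lambda\ge2$ and $ne^{-\lambda}\le k$. By Lemma 3(a), $S(256\lambda)\ge3S(\ell_k/2)>3k$.

Take the family of Lemma 3(d) with $r=256$ and remove the intervals with a break point of $\tau$ in their interior. The sum is still at least $k$. We can therefore choose $\kappa\le1/2$ so that the numbers

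$$p_I=\kappa\exp[-256\lambda^2/\mu(I)]$$

add up to $k/2$.

Consider an interval $I$ lying in a down cell; up cells are treated by reflection. Let $M$ be its middle third, with length $L$, centre $y$, left half $M^-$ and right half $M^+$. Let $a$ achieve the infimum defining $b(I)$. Since $f$ is monotone on $I$ and $b(I)\le\lambda$, we have on $M$

$$|nf-a|\le\lambda/L,\qquad nf\ge\frac{\mu(I)-4\lambda}{3L}\ge\frac{\mu(I)}{4L}\ge\frac{64\lambda}L.$$

To *perturb* $I$ means to replace $f$ on $M$ by the function $g$ defined by

$$ng(x)=\mu(M)/L+12\lambda(x-y)/L^2,$$

and to make $M$ a separate cell with the label up. The function $g$ is positive and has the same integral as $f$ on $M$, and $n|g-f|\le8\lambda/L$. Hence

$$n\int_M|g-f|\le8\lambda,\qquad n\int_M\frac{(g-f)^2}f\le\frac{256\lambda^2}{\mu(I)}. \tag{3.2}$$

Perturbing the intervals of a set $\omega$ yields a pair $(g_\omega,\sigma_\omega)$, which belongs to $\mathscr V_k(f)$ if $|\omega|\le k$.

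Fix $I$ and a set $\omega$ not containing it. Let $Q_0,Q_1$ be the laws of the sample for $\omega$ and for $\omega\cup\{I\}$, and let $\tilde f_0,\tilde f_1$ be the two oracles. Put $D=\nu(M^+)-\nu(M^-)$. The function $\tilde f_0$ is nonincreasing on $M$. The c.d.f. of $\tilde f_1$ equals $F_n$ at both ends of $M$ and is at most $F_n$ at $y$. Comparing the masses given to $M^+$ and $M^-$, we find

$$n\int_M|\tilde f_1-\tilde f_0|\ge D. \tag{3.3}$$

Under $Q_1$ and given $\nu(M)$, the count $\nu(M^+)$ is binomial with success probability $1/2+3\lambda/(2\mu(M))$. Using the median bound twice, we see that with probability at least $1/4$,

$$D\ge3\lambda\,[1-1/\mu(M)]-2\ge\lambda.$$

By (3.2), the likelihood ratio $\Lambda=dQ_1/dQ_0$ has mean at most $\exp[256\lambda^2/\mu(I)]$ under $Q_1$. Thus $p_I\Lambda$ has mean at most $1/2$, and $Q_1[p_I\Lambda>4]\le1/8$.

The event $\{D\ge\lambda,\ p_I\Lambda\le4\}$ therefore has $Q_1$-probability at least $1/8$, and on it $(1-p_I)\,dQ_0\ge p_I\,dQ_1/8$. By (3.3) and the triangle inequality, every estimator satisfies

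$$(1-p_I)\,\mathbb E_{Q_0}\int_M|\bar f_n-\tilde f_0|+p_I\,\mathbb E_{Q_1}\int_M|\bar f_n-\tilde f_1|\ge\frac{p_I\lambda}{64n}. \tag{3.4}$$

Now include each $I$ in $\omega$ independently with probability $p_I$. The supremum over $\mathscr V_k(f)$ is at least the expectation of the loss times $\mathbf 1_{\{|\omega|\le k\}}$. The loss is at least the sum of the integrals over the disjoint sets $M$. For each $I$, Markov's inequality shows that at most $k-1$ other intervals are perturbed with probability at least $1/2$. On this event, both sets compared in (3.4) have at most $k$ elements. The supremum is therefore at least

$$\sum_I\frac{p_I\lambda}{128n}=\frac{k\lambda}{256n}=2^{-18}\varepsilon_k(f).\qquad\square$$

**Corollary 2.** *If $k\ge6$ and $n\ge Ck$, the minimax expected distance to the oracle, over all densities following a pattern with at most $k$ cells, is of exact order $\sqrt{k/n}$.*

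**Proof.** The upper bound is in Corollary 1. For the uniform density on $[0,1]$ we have $S(\lambda)\ge\lfloor n/\lambda^2\rfloor/e$, so that $\varepsilon_{\lfloor k/3\rfloor}\ge c\sqrt{k/n}$. Theorem 2 applies with $\lfloor k/3\rfloor$ in place of $k$ when $n/k$ is large enough. $\square$

For a fixed density, the order of $\varepsilon_k(f)$ is easy to find.

**Proposition 1.** *Let $f$ be a piecewise monotone density, let $k$ be fixed and let $n\to\infty$.*

(i) $\liminf\,(n/\log n)^{2/3}\varepsilon_k(f)>0$. *In particular,* (3.1) *holds for all large $n$.*

(ii) *If $f$ equals a positive constant on some nondegenerate interval, $\varepsilon_k(f)$ is of exact order $n^{-1/2}$. Otherwise $\varepsilon_k(f)=o(n^{-1/2})$.*

(iii) *Suppose that $f$ vanishes outside a compact interval on which it is positive and twice continuously differentiable, and on which $f'$ and $f''$ have no common zero. Then $\varepsilon_k(f)$ is of exact order $n^{-3/5}$ if $f'$ has a zero in this interval, and $(\log n/n)^{2/3}$ otherwise.*

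**Proof.** In this proof the constants may depend on $f$ and $k$, and $\lambda$ is a power of $2$.

(i) Choose a compact interval on which $f$ is monotone and lies between two positive constants, and cut it into $m$ equal parts. For some $A$, all parts have $\mu\ge n/(Am)$ and at least half have $b\le An/m^2$. Take $m=\lceil3A(n/\log n)^{1/3}\rceil$ and $\lambda$ between $An/m^2$ and $2An/m^2$. Then $S(\lambda)\ge(m/2)n^{-4/27}\to\infty$, so that $\ell_k>\lambda$ for large $n$ by Lemma 3(a).

(ii) A flat piece gives $S(\lambda)\ge c$ for $\lambda$ of order $\sqrt n$, and Lemma 3(a) then yields $\ell_k\ge c\sqrt n$. If there is no flat piece, let $w(z)$ be the supremum of $\int_If$ over the intervals with $b(I)\le nz$. By compactness of the end points in $[-\infty,\infty]$, $w(z)\to0$ as $z\to0$. For fixed $\eta>0$ and $\eta\sqrt n\le\lambda\le2\eta\sqrt n$, the inequality $e^{-x}\le2x^{-2}$ gives $S(\lambda)\le2\eta^{-4}w(2\eta/\sqrt n)\to0$.

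(iii) We may restrict ourselves to intervals $I$ inside the support. Let $u(x)$ be the distance from $x$ to the finite set of zeros of $f'$, with $u\equiv1$ if this set is empty, and let $U=\sup_Iu$. Then $|f'|\ge cu$ and $U\ge c|I|$. Moreover, $u\ge U/2$ on a subinterval of $I$ of length at least $c|I|$. Hence $b(I)\ge cnU|I|^2$.

If $f'$ has no zero, $b(I)\le\lambda$ implies $\mu(I)\le C\sqrt{n\lambda}$. Then $S(\lambda)\le1$ when $\lambda$ is a large multiple of $n^{1/3}(\log n)^{2/3}$, and (i) gives the reverse bound.

If $f'$ has a zero, let $h=n^{-1/5}$ and $\lambda=An^{2/5}$ with $A\ge1$. Then $b(I)\le\lambda$ implies

$$|I|\le CA^{1/2}h\min\{1,(h/u(x))^{1/2}\}\qquad\text{for all }x\in I.$$

Since $\lambda^2/\mu(I)\ge cA^2h/|I|$ and $e^{-x}\le24x^{-4}$,

$$S(\lambda)\le CA^{-13/2}h^{-1}\int\min\{1,(h/u(x))^{3/2}\}\,dx\le CA^{-13/2}.$$

This gives $\ell_k\le Cn^{2/5}$. Conversely, an interval of length $h$ containing a zero of $f'$ has $b\le Cn^{2/5}$ and $\mu\ge cn^{4/5}$. So $S(\lambda)\ge c$ for some $\lambda$ of order $n^{2/5}$, and Lemma 3(a) completes the proof. $\square$

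**Remark.** The rate $(\log n/n)^{2/3}$ is the one familiar from the theorem of Kiefer and Wolfowitz (1976), as (2.2) suggests. By (ii), if $f$ follows $\tau$ and has no flat piece at a positive level, the losses of $\hat f_n$ and $\tilde f_n^\tau$ differ by $o_P(n^{-1/2})$. Limit laws at the scale $n^{-1/2}$ for the loss of the oracle, such as the central limit theorem of Groeneboom, Hooghiemstra and Lopuhaä (1999), then hold for $\hat f_n$ under the same assumptions.

## 4. A computational algorithm.

Once the sample is sorted, the two envelopes of $F_n$ on an interval containing $p$ observations are computed in $O(p)$ operations by pooling adjacent violators [Barlow, Bartholomew, Bremner and Brunk (1972)]. Shrinking an interval can only bring its envelopes closer to $F_n$. The right end of a cell can therefore be found by doubling and then bisection, in $O(p\log(2p))$ operations if the cell contains $p$ observations. The pattern $\sigma(\lambda)$ costs $O(n\log n)$ operations. Since $2\le K_j\le2n$, Definition 4 examines $O(\log n)$ tolerances, and the total cost is $O(n\log^2n)$.

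The large constant $q$ serves only to adapt to the number of cells. Suppose that an upper bound $k\ge2$ on this number is given. Since $N(n)=2$, bisection finds an integer $\check\lambda\in[1,n]$ such that $N(\check\lambda)\le4k$ and either $\check\lambda=1$ or $N(\check\lambda-1)>4k$. Let $\check f_n=\tilde f_n^{\sigma(\check\lambda)}$. Its cost is again $O(n\log^2n)$.

**Proposition 2.** *For every sample of distinct points and every pattern $\tau$ with at most $k$ cells,*

$$\|\check f_n-\tilde f_n^\tau\|_1\le\frac{30\|\rho_\tau\|_{(k)}+20k}n\le60k\|\tilde F_n^\tau-F_n\|_\infty+\frac{20k}n.$$

*Moreover, for a fixed such $\tau$, $\mathbb E\|\check f_n-\tilde f_n^\tau\|_1\le C[\varepsilon_k(f)+d(f,\tau)]$.*

**Proof.** Suppose that $\check\lambda>1$. The pattern $\sigma(\check\lambda-1)$ has at least $4k$ extended cells, in the sense of the proof of Lemma 2. At least $2k$ of them are disjoint, and at least $k$ of these contain no break point of $\tau$.

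On such an extended cell, a vertical translate of $\tilde F_n^\tau$ is a concave majorant or a convex minorant of $F_n$, at a distance from $F_n$ equal to the oscillation of $\tilde F_n^\tau-F_n$ on the cell. As the cell is not admissible, it contains an interval $J$ with $|\rho_\tau(J)|>\check\lambda-1$. Thus $k(\check\lambda-1)\le\|\rho_\tau\|_{(k)}$, which is also true if $\check\lambda=1$.

Lemma 1, with $m\le10k$, gives $n\|\check f_n-\tilde f_n^\tau\|_1\le20k\check\lambda+10\|\rho_\tau\|_{(k)}$, and the first assertion follows. The second comes from (2.3) and Lemma 4 with $\lambda=32\ell_k$. $\square$

## 5. Approximate piecewise monotonicity.

A unimodal estimator cannot converge to a density which is not unimodal. Our estimator has no such restriction, since Theorem 1 makes no assumption on $f$. Let $h_k(f)$ be the $\mathbb L^1$-distance from $f$ to the integrable step functions with at most $k$ pieces on the line.

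**Proposition 3.** *For every density $f$,*

$$\mathbb E\|\hat f_n-f\|_1\le\inf_\tau\Big\{\mathbb E\|\tilde f_n^\tau-f\|_1+C\,d(f,\tau)+C\sqrt{|\tau|/n}\Big\} \tag{5.1}$$

*and*

$$\mathbb E\|\hat f_n-f\|_1\le C\inf_{k\ge2}\Big\{h_k(f)+\sqrt{k/n}\Big\}. \tag{5.2}$$

*In particular, $\mathbb E\|\hat f_n-f\|_1\to0$.*

**Proof.** Both bounds are trivial for more than $n$ cells or pieces. For $k\le n$, Lemma 3(c) gives $\varepsilon_k(f)\le1.22\sqrt{k/n}$ whatever $f$ is, and (5.1) follows from Theorem 1.

Let $g$ be a step function with $k$ pieces and let $\tau$ be a pattern with these pieces as cells. Then $g$ follows $\tau$, and $\tilde f_n^\tau-g$ is monotone on each cell. It therefore has a constant sign on each of at most $2k$ intervals partitioning the line, and

$$n\|\tilde f_n^\tau-g\|_1\le\|\rho_\tau\|_{(2k)}+\|Z\|_{(2k)}+n\|f-g\|_1.$$

By (2.3) and Lemma 4 with $\lambda=32\ell_k$, the first term has expectation at most $C[\sqrt{kn}+n\|f-g\|_1]$. The second has expectation at most $C\sqrt{kn}$. Indeed, unions of $2k$ intervals form a class of Vapnik–Chervonenkis dimension $4k$, and the expected maximal deviation of the empirical measure over a class of dimension $V$ is at most $C\sqrt{V/n}$ [Devroye and Lugosi (2001), Chapters 3 and 4]. Together with (5.1), this proves (5.2). Consistency follows because $h_k(f)\to0$. $\square$

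Bounds of the form (5.2) are known for other estimators [Chan et al. (2014) for a given $k$, Reboul (2005) for unimodal densities]. Here (5.2) is obtained together with (5.1), in which the risk of the oracle appears with constant one.

## References

Arias-Castro, E. and Jiang, H. (2022). Fitting a multi-modal density by dynamic programming. arXiv:2207.11121.

Baraud, Y. and Birgé, L. (2016). Rho-estimators for shape restricted density estimation. *Stochastic Process. Appl.* **126** 3888–3912.

Baraud, Y., Halconruy, H. and Maillard, G. (2022). Robust density estimation with the $\mathbb L_1$-loss. Applications to the estimation of a density on the line satisfying a shape constraint. arXiv:2205.10524.

Barbour, A. D., Holst, L. and Janson, S. (1992). *Poisson Approximation.* Oxford Univ. Press.

Barlow, R. E., Bartholomew, D. J., Bremner, J. M. and Brunk, H. D. (1972). *Statistical Inference under Order Restrictions.* Wiley, New York.

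Bauer, U., Munk, A., Sieling, H. and Wardetzky, M. (2017). Persistence barcodes versus Kolmogorov signatures: detecting modes of one-dimensional signals. *Found. Comput. Math.* **17** 1–33.

Bednorz, W. M. and Łochowski, R. M. (2015). Integrability and concentration of the truncated variation for the sample paths of fractional Brownian motions, diffusions and Lévy processes. *Bernoulli* **21** 437–464.

Birgé, L. (1989). The Grenander estimator: a nonasymptotic approach. *Ann. Statist.* **17** 1532–1549.

Birgé, L. (1997). Estimation of unimodal densities without smoothness assumptions. *Ann. Statist.* **25** 970–981.

Birgé, L. and Massart, P. (2007). Minimal penalties for Gaussian model selection. *Probab. Theory Related Fields* **138** 33–73.

Chan, S.-O., Diakonikolas, I., Servedio, R. A. and Sun, X. (2014). Efficient density estimation via piecewise polynomial approximation. In *Proc. 46th ACM Symposium on Theory of Computing* 604–613.

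Choi, K. P. (1994). On the medians of gamma distributions and an equation of Ramanujan. *Proc. Amer. Math. Soc.* **121** 245–251.

Daskalakis, C., Diakonikolas, I. and Servedio, R. A. (2014). Learning $k$-modal distributions via testing. *Theory Comput.* **10** 535–570.

Davies, P. L. and Kovac, A. (2004). Densities, spectral densities and modality. *Ann. Statist.* **32** 1093–1136.

Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation.* Springer, New York.

Grenander, U. (1956). On the theory of mortality measurement. II. *Skand. Aktuarietidskr.* **39** 125–153.

Groeneboom, P. (1985). Estimating a monotone density. In *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer* **2** 539–555. Wadsworth, Monterey, CA.

Groeneboom, P., Hooghiemstra, G. and Lopuhaä, H. P. (1999). Asymptotic normality of the $L_1$ error of the Grenander estimator. *Ann. Statist.* **27** 1316–1347.

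Hartigan, J. A. and Hartigan, P. M. (1985). The dip test of unimodality. *Ann. Statist.* **13** 70–84.

Kaas, R. and Buhrman, J. M. (1980). Mean, median and mode in binomial distributions. *Statist. Neerlandica* **34** 13–18.

Kiefer, J. and Wolfowitz, J. (1976). Asymptotically minimax estimation of concave and convex distribution functions. *Z. Wahrsch. Verw. Gebiete* **34** 73–85.

Reboul, L. (2005). Estimation of a function under shape restrictions. Applications to reliability. *Ann. Statist.* **33** 1330–1356.
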